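\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{question}{Question}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{On the Regret of Online Model Selection with Decentralized Data:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit online model selection over $M$ clients, each of which can evaluate only $J$ of $K$ hypothesis spaces per round. Li, Wu, Xu and King showed that collaboration helps in this problem. Their main theorem is a high-probability regret bound for the federated algorithm FOMD-OMS that adapts to the complexity of each hypothesis space. We give a short, self-contained proof for the same algorithm and parameters. The proof rests on one observation: all random terms of a round together form a Lipschitz function of an average over the clients. A single exponential moment bound then replaces five martingale estimates and a peeling argument. Our bound (i) has explicit constants, and (ii) holds for all hypothesis spaces at once with probability $1-\delta$. We keep two terms that the original analysis derives and then omits, and show that neither can be deleted in general.
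\end{abstract}

\section{Introduction}

In online model selection, a learner is given hypothesis spaces $\mathcal{F}_1,\ldots,\mathcal{F}_K$, and its regret against each $\mathcal{F}_i$ should scale with the complexity of that space \cite{Foster}. Li, Wu, Xu and King \cite{Li} introduced a version with decentralized data (OMS-DecD), in which $M$ clients hold separate data streams and communicate through a server. For a single hypothesis space with gradient feedback, collaboration does not improve the worst-case regret \cite{Patel}. Li et al.\ showed that it does when each client can evaluate only $J=o(K)$ hypotheses per round.

Their main theorem \cite[Theorem 3]{Li} concerns an algorithm named FOMD-OMS. Let $U_i$, $G_i$ and $C_i$ bound the weights, gradients and losses in $\mathcal{F}_i$, and put
\begin{gather*}
g=\frac{K-J}{J-1},\qquad \sigma=\sqrt{1+\frac gM},\qquad L=\ln\frac1\delta,\qquad C=\max_iC_i,\\
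B_{i,1}=U_iG_i+C_i\sqrt{\ln(KT)},\qquad B_{i,2}=MC+U_iG_i,\qquad B_{i,3}=U_iG_i+\sqrt{CC_i}.
\end{gather*}
After dropping terms regarded as lower order, the theorem states that, with probability at least $1-\Theta(M\log T+\log(KT/M))\,\delta$, the regret over $T$ rounds satisfies
\begin{equation}\label{eq:source}
\forall i\in[K],\quad \mathrm{Reg}_D(\mathcal{F}_i)=O\left(MB_{i,1}\sigma\sqrt T+B_{i,2}\,gL+B_{i,3}\sqrt{gMTL}\right).
\end{equation}
The proof first develops a mirror descent inequality with two auxiliary sequences, and a Bernstein inequality for random variances obtained by peeling. It then estimates five martingales separately, two of them through fourth moments. It also solves a quadratic inequality for the learner's loss and distinguishes two ranges of $T$. This suggests the following question.

\begin{question}\label{que}
Can the regret bound of FOMD-OMS be proved with a single concentration step?
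\end{question}

\subsection{Main Results}

We answer the question affirmatively.
\begin{enumerate}[(1)]
\item \textbf{A short proof of the upper bound.} We prove the regret bound for every $2\le J\le K$ (Theorem \ref{thm:main}). The proof uses two elementary lemmas, both proved here. Table \ref{tab} compares it with the original.
\item \textbf{A slightly stronger conclusion.} The failure probability is $\delta$ for all $i$ simultaneously, and $B_{i,2}$ improves to $C+U_iG_i$.
\item \textbf{An account of the omitted terms.} We state the two terms that \eqref{eq:source} leaves out and say when they are absorbed. Without them the bound is false for some parameters (Proposition \ref{prop}).
\end{enumerate}

\begin{table}[h]
\centering
\caption{Comparison of the two proofs.}\label{tab}
\begin{tabular}{l|c|c}
\toprule
& Li et al.\ \cite{Li} & This paper\\
\midrule
Martingale estimates & five & one\\
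Highest moment computed & fourth & second\\
Auxiliary mirror descent sequences & two & none\\
Peeling and union bounds & yes & no\\
Quadratic inequality for the learner's loss & yes & no\\
Case distinction on $T$ & yes & no\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Technical Challenges}

Two features of the problem make the original proof long.

The first is that the second-order terms of mirror descent are squares of averages over the clients. Collaboration gains its factor $1/M$ from these terms, but they are not sums of independent variables. We observe that the caps on the learning rates make them \emph{Lipschitz} in those averages. So we do not separate them from the linear terms. We treat a whole round as one Lipschitz function and integrate out the clients one at a time.

The second is that the variance of a round is proportional to the learner's conditional expected loss, which is random and may be far above the scale $C_i$ of the comparator. We multiply the learner's loss by a fixed factor $1-\epsilon$. This creates a negative drift that cancels the random part of the variance bound in every round.

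\section{Related Work}

The closest work is \cite{Li}, to which the algorithm and the theorem are due. We know of no other proof of the theorem. That paper also gives lower bounds, which we do not revisit.

Our tools are classical. The sampling rule and the loss estimator come from prediction with limited advice \cite{Seldin}, where it is remarked that high-probability bounds follow for one learner and one loss scale. Lemma \ref{lem:path} combines the analysis of weighted entropy by Bubeck et al.\ \cite{Bubeck} with that of online gradient descent by Zinkevich \cite{Zinkevich}. Variance reduction by averaging over machines is the mini-batch effect of \cite{Dekel}.

Lemma \ref{lem:mgf} follows Yurinskii's argument for norms of sums of independent vectors \cite{Yurinskii}; see \cite{McDiarmid,Maurer} for related inequalities for general functions. Handling a random variance by an exponential moment with a fixed parameter goes back to Freedman \cite{Freedman}, and Beygelzimer et al.\ \cite{Beygelzimer} use it for bandits. Our contribution is the choice of a single random variable to which these tools apply.

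\section{Preliminaries and Problem Setting}

\subsection{Notations}

We write $[n]=\{1,\ldots,n\}$, and use $\wedge$ and $\vee$ for minimum and maximum. $\mathrm{Uni}(S)$ is the uniform distribution on $S$. A bar denotes the average over the clients, as in $\bar z=\frac1M\sum_jz^{(j)}$. We keep the notation of the introduction and add
\[
\gamma=1+g=\frac{K-1}{J-1}.
\]

\subsection{Online Model Selection with Decentralized Data}

For $k\in[K]$, let $\mathcal{F}_k=\{\mathbf x\mapsto\langle\mathbf w,\phi_k(\mathbf x)\rangle:\|\mathbf w\|_2\le U_k\}$. In round $t$, client $j$ predicts with some $f^{(j)}_t\in\bigcup_k\mathcal{F}_k$ on its example $(\mathbf x^{(j)}_t,y^{(j)}_t)$. The regret is $\mathrm{Reg}_D(\mathcal{F}_i)=W-H_i$, where
\[
W=\sum_{t=1}^T\sum_{j=1}^M\ell\big(f^{(j)}_t(\mathbf x^{(j)}_t),y^{(j)}_t\big),\qquad
H_i=\min_{f\in\mathcal{F}_i}\sum_{t=1}^T\sum_{j=1}^M\ell\big(f(\mathbf x^{(j)}_t),y^{(j)}_t\big).
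\]
The examples are arbitrary but fixed in advance. Thus the best hypothesis in $\mathcal F_i$ is not random, as the proof in \cite{Li} also requires.

\begin{assumption}\label{ass}
The loss $\ell$ is convex in its first argument. On every example, every hypothesis in $\mathcal{F}_k$ has loss in $[0,C_k]$, and the gradient of this loss in $\mathbf w$ has norm at most $G_k$. Here $U_k,C_k,G_k>0$.
\end{assumption}

These are the constants $C_k$ and $G_k$ of \cite{Li}, which are obtained there from bounds on the weights, features and outputs. That analysis also takes the losses to be nonnegative.

\section{FOMD-OMS}

\subsection{Algorithm}

The server keeps a distribution $\mathbf p_t$ on $[K]$ and weights $\mathbf w_{t,k}$, starting from $\mathbf w_{1,k}=0$. Let $c^{(j)}_{t,k}$ and $\nabla^{(j)}_{t,k}$ be the loss and the gradient of $\mathbf w_{t,k}$ on the example of client $j$. Round $t$ has three steps.
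\begin{enumerate}[(1)]
\item Independently for each client $j$, the server draws $A^{(j)}_t\sim\mathbf p_t$. It forms a set $O^{(j)}_t$ from $A^{(j)}_t$ and $J-1$ other indices drawn uniformly without replacement.
\item Client $j$ receives the hypotheses indexed by $O^{(j)}_t$ and returns their losses and gradients. It predicts with hypothesis $A^{(j)}_t$, whose loss we denote by $a^{(j)}_t$.
\item The server forms the estimates
\[
\xi^{(j)}_{t,k}=\frac{\mathbb{I}\{k\in O^{(j)}_t\}}{p_{t,k}+(1-p_{t,k})/\gamma},\qquad
z^{(j)}_{t,k}=\xi^{(j)}_{t,k}c^{(j)}_{t,k},\qquad
\mathbf d^{(j)}_{t,k}=\xi^{(j)}_{t,k}\nabla^{(j)}_{t,k},
\]
and updates
\begin{equation}\label{eq:update}
p_{t+1,k}=p_{t,k}\exp\left(\frac{\eta(\nu_t-\bar z_{t,k})}{C_k}\right),\qquad
\mathbf w_{t+1,k}=\Pi_k\left(\mathbf w_{t,k}-\lambda_{t,k}\bar{\mathbf d}_{t,k}\right).
\end{equation}
\end{enumerate}
Here $\nu_t$ is the unique real number for which $\mathbf p_{t+1}$ sums to one, and $\Pi_k$ is the Euclidean projection onto the ball of radius $U_k$. The updates \eqref{eq:update} are the two mirror descent steps of \cite{Li} in closed form. The parameters are also unchanged:
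\begin{equation}\label{eq:param}
\begin{gathered}
\mathbf p_1=\Big(1-\sqrt{K/T}\Big)\,\mathrm{Uni}\Big(\arg\min_kC_k\Big)+\sqrt{K/T}\;\mathrm{Uni}([K]),\\
\eta=\frac{\sqrt{\ln(KT)}}{2\sigma\sqrt T}\wedge\frac1{2g},\qquad
\lambda_{t,k}=\frac{U_k}{2\sigma G_k\,(g\vee\sqrt t)}.
\end{gathered}
\end{equation}
We read $1/0$ as $\infty$. We take $T\ge K$, so that the mixture weights in $\mathbf p_1$ are nonnegative.

\subsection{Regret Bound}

The first lemma is our only concentration tool.

\begin{lemma}\label{lem:mgf}
Let $\Omega$ be a convex subset of a normed space with $0\in\Omega$, and let $F:\Omega\to\mathbb R$ be $1$-Lipschitz. Let $Y^{(1)},\ldots,Y^{(M)}$ be independent, each taking finitely many values in $\Omega$. If $\theta>0$ and $\theta\|Y^{(j)}\|\le1$ for all $j$, then $X=MF(\bar Y)$ satisfies
\[
\frac1\theta\ln\E e^{\theta X}\le\E X+\theta\sum_{j=1}^M\E\|Y^{(j)}\|^2.
\]
\end{lemma}

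The second lemma is the usual deterministic guarantee for the updates \eqref{eq:update}. Define
\[
m_t(\mathbf z)=\sum_{k=1}^Kp_{t,k}\left(z_k-\frac{\eta z_k^2}{2C_k}\right),\qquad
D_i=\frac{C_i\ln(KT)}{2\eta}+\frac C\eta\sqrt{\frac KT}+\frac{2U_i^2}{\lambda_{T,i}}.
\]

\begin{lemma}\label{lem:path}
Let $f\in\mathcal{F}_i$ and $h^{(j)}_t=\ell(f(\mathbf x^{(j)}_t),y^{(j)}_t)$. Under Assumption \ref{ass}, every run of FOMD-OMS satisfies
\[
\sum_{t=1}^T\left[m_t(\bar{\mathbf z}_t)-\frac1M\sum_{j=1}^M\xi^{(j)}_{t,i}h^{(j)}_t-\frac{\lambda_{t,i}}2\|\bar{\mathbf d}_{t,i}\|_2^2\right]\le D_i.
\]
\end{lemma}

\begin{theorem}\label{thm:main}
Let $2\le J\le K\le T$ and $\delta\in(0,1)$. Under Assumption \ref{ass}, with probability at least $1-\delta$, FOMD-OMS with the parameters \eqref{eq:param} satisfies, for all $i\in[K]$,
\[
\mathrm{Reg}_D(\mathcal{F}_i)\le24MB_{i,1}\sigma\sqrt T+128(C+U_iG_i)\,gL+28B_{i,3}\sqrt{gMTL}+\rho_{i,1}+\rho_{i,2},
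\]
where
\[
\rho_{i,1}=28\sqrt{CC_iMTL}+128CL,\qquad
\rho_{i,2}=16M\left(g\sigma U_iG_i+gC_i\ln(KT)+\frac C\eta\sqrt{\frac KT}\right).
\]
\end{theorem}

\subsection{Comparison with the Original Statement}

The first three terms give \eqref{eq:source}, with $C+U_iG_i$ in place of the larger $B_{i,2}$. The other two are the terms that \eqref{eq:source} omits.

The term $\rho_{i,1}$ pays for predicting with a randomly drawn hypothesis. It is at most the sum of the second and third terms whenever $g\ge1$, that is, $J\le(K+1)/2$. This covers the regime $J=o(K)$ in which collaboration helps. The original proof contains the corresponding terms $2M\sqrt{CC_iTL}$ and $\frac23MCL$, in its estimate of the quantity called $\Xi_4$ there.

The term $\rho_{i,2}$ is a start-up cost. It grows at most logarithmically in $T$, because $\eta^{-1}\sqrt{K/T}\le2(\sigma\sqrt K+g)$. Once $T\ge g^2\ln(KT)$ and $T\ge K(C/C_i)^2$, it is at most twice the first term. In the original proof it appears as $6Mg\sigma U_iG_i$ and $\frac M\eta\big(C_i\ln\sqrt{KT}+C\sqrt{K/T}\big)$, where $1/\eta\ge2g$.

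Thus, up to absolute constants, Theorem \ref{thm:main} is at least as strong as what \cite{Li} derives before dropping terms, for all parameters. It gives \eqref{eq:source} literally in the ranges just described. Outside these ranges, no proof can dispense with the extra terms in general.

\begin{proposition}\label{prop}
Theorem \ref{thm:main} becomes false if either $\rho_{i,1}$ or $\rho_{i,2}$ is deleted. This remains so if the bound is multiplied by any absolute constant and the failure probability is relaxed to that of \eqref{eq:source}.
\end{proposition}

\section{Conclusion}

The regret bound of FOMD-OMS follows from one deterministic inequality and one exponential moment bound. The proof also isolates the role of collaboration. Averaging $M$ independent estimates lowers their second moment factor from $1+g$ to $1+g/M$, and this gain is needed only in expectation. The Lipschitz property controls all fluctuations around that expectation.

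\appendix

\section{Proof of Lemma \ref{lem:mgf}}

For $0\le j\le M$ and $y_1,\ldots,y_j\in\Omega$, let
\[
\Psi_j(y_1,\ldots,y_j)=\theta M\,\E F\left(\frac{y_1+\cdots+y_j+Y^{(j+1)}+\cdots+Y^{(M)}}M\right).
\]
Fix $j\ge1$ and $y=(y_1,\ldots,y_{j-1})$, and put $V=\Psi_j(y,Y^{(j)})-\Psi_j(y,0)$. The Lipschitz property gives $|V|\le\theta\|Y^{(j)}\|\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\E e^V\le1+\E V+\E V^2\le\exp\left(\E V+\theta^2\E\|Y^{(j)}\|^2\right).
\]
Multiplying by $e^{\Psi_j(y,0)}$ yields
\[
\E e^{\Psi_j(y,Y^{(j)})}\le\exp\left(\Psi_{j-1}(y)+\theta^2\E\|Y^{(j)}\|^2\right).
\]
Apply this for $j=M,\ldots,1$, and note that $\Psi_M(Y^{(1)},\ldots,Y^{(M)})=\theta X$ and $\Psi_0=\theta\,\E X$. \qed

\section{Proof of Lemma \ref{lem:path}}

We first treat the probabilities. Using $1-x\le e^{-x}$, then \eqref{eq:update}, then $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get
\[
\sum_kC_kp_{t+1,k}-\eta\nu_t
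\le\sum_kC_kp_{t+1,k}e^{-\eta\nu_t/C_k}
=\sum_kC_kp_{t,k}e^{-\eta\bar z_{t,k}/C_k}
\le\sum_kC_kp_{t,k}-\eta m_t(\bar{\mathbf z}_t).
\]
By \eqref{eq:update}, $\eta\nu_t=\eta\bar z_{t,i}+C_i\ln(p_{t+1,i}/p_{t,i})$. Hence $\Phi_t=\sum_kC_kp_{t,k}-C_i\ln p_{t,i}$ satisfies
\[
\eta\big(m_t(\bar{\mathbf z}_t)-\bar z_{t,i}\big)\le\Phi_t-\Phi_{t+1}.
\]
We have $\Phi_{T+1}\ge C_i$ because $p-\ln p\ge1$. By \eqref{eq:param}, $\Phi_1\le C_i+C\sqrt{K/T}+\frac12C_i\ln(KT)$. Therefore
\begin{equation}\label{eq:entropy}
\sum_t\big(m_t(\bar{\mathbf z}_t)-\bar z_{t,i}\big)\le\frac{C_i\ln(KT)}{2\eta}+\frac C\eta\sqrt{\frac KT}.
\end{equation}

We next treat the weights. Let $\mathbf w$ be the weight vector of $f$. The loss is convex, $\xi^{(j)}_{t,i}\ge0$, and $\Pi_i$ is nonexpansive, so
\[
\bar z_{t,i}-\frac1M\sum_j\xi^{(j)}_{t,i}h^{(j)}_t
\le\langle\bar{\mathbf d}_{t,i},\mathbf w_{t,i}-\mathbf w\rangle
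\le\frac{\|\mathbf w_{t,i}-\mathbf w\|_2^2-\|\mathbf w_{t+1,i}-\mathbf w\|_2^2}{2\lambda_{t,i}}+\frac{\lambda_{t,i}}2\|\bar{\mathbf d}_{t,i}\|_2^2.
\]
Since $\lambda_{t,i}$ is nonincreasing and $\|\mathbf w_{t,i}-\mathbf w\|_2\le2U_i$, the first term on the right sums over $t$ to at most $2U_i^2/\lambda_{T,i}$. Adding \eqref{eq:entropy} proves the lemma. \qed

\section{Proof of Theorem \ref{thm:main}}

Let $\Gamma_i$ be the claimed bound. The theorem asserts that $W\le\min_i(H_i+\Gamma_i)$, and the numbers $H_i+\Gamma_i$ are not random. It therefore suffices to treat one fixed minimizing index $i$. Let $h^{(j)}_t$ be the losses of a best hypothesis in $\mathcal{F}_i$, and write $U,G,\lambda_t$ for $U_i,G_i,\lambda_{t,i}$.

Let $\E_t$ denote expectation given the draws before round $t$. Under this conditioning, $\mathbf p_t$ and all $c^{(j)}_{t,k}$ are fixed, and the draws of the clients are independent. The denominator of $\xi^{(j)}_{t,k}$ is the probability that $k\in O^{(j)}_t$, and it is at least $1/\gamma$. Thus
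\begin{equation}\label{eq:xi}
0\le\xi^{(j)}_{t,k}\le\gamma,\qquad\E_t\xi^{(j)}_{t,k}=1,\qquad\mathrm{Var}_t\,\xi^{(j)}_{t,k}\le g.
\end{equation}
We have $\eta g\le\frac12$, and $\eta\le\frac12$ because $\ln(KT)\le2\ln T\le T$. Also $\gamma\le2(g\vee1)$. Hence
\begin{equation}\label{eq:caps}
\eta\sigma^2\le\eta\gamma\le1,\qquad\lambda_t\gamma G\le U.
\end{equation}
Finally, fix the constants
\[
b=\gamma C+gUG,\quad v=\gamma CC_i+gU^2G^2,\quad
\frac1\theta=32b+\sqrt{\frac{12MTv}L},\quad
\epsilon=\frac{\eta\sigma^2}2+8\theta\gamma C\le\frac34.
\]

\subsection{One random variable per round}

Let $\zeta^{(j)}_t=(\xi^{(j)}_{t,i}-1)\vee0$. By \eqref{eq:xi}, it lies in $[0,g]$ and has conditional mean at most $1$. Define
\begin{gather*}
Y^{(j)}_t=\Big((1-\epsilon)a^{(j)}_t+\xi^{(j)}_{t,i}h^{(j)}_t,\ \ \mathbf z^{(j)}_t,\ \ \zeta^{(j)}_t\Big)\ \in\ \Omega=[0,\infty)\times\prod_{k=1}^K[0,\gamma C_k]\times[0,g],\\
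F_t(s,\mathbf z,\zeta)=s-m_t(\mathbf z)+\frac{\lambda_tG^2}2(1+\zeta)^2,\qquad X_t=MF_t(\bar Y_t).
\end{gather*}
Since $\|\bar{\mathbf d}_{t,i}\|_2\le G(1+\bar\zeta_t)$, Lemma \ref{lem:path} gives
\begin{equation}\label{eq:path}
(1-\epsilon)W\le\sum_{t=1}^TX_t+MD_i.
\end{equation}
On $\Omega$, \eqref{eq:caps} gives $|\partial F_t/\partial z_k|=p_{t,k}|1-\eta z_k/C_k|\le p_{t,k}$ and $|\partial F_t/\partial\zeta|\le\lambda_tG^2\gamma\le UG$. So $F_t$ is $1$-Lipschitz on $\Omega$ for the norm
\[
\|(s,\mathbf z,\zeta)\|_t=|s|+\sum_kp_{t,k}|z_k|+UG|\zeta|.
\]
We now estimate the two quantities in Lemma \ref{lem:mgf} in terms of
\[
\mu^{(j)}_t=\sum_kp_{t,k}c^{(j)}_{t,k}=\E_ta^{(j)}_t,\qquad\mu_t=\sum_j\mu^{(j)}_t.
\]

\subsection{Bounding the mean}

By \eqref{eq:xi} and the independence of the clients, $\E_t\bar z_{t,k}=\bar c_{t,k}$ and
\[
\E_t\bar z_{t,k}^2\le\bar c_{t,k}^2+\frac g{M^2}\sum_j\big(c^{(j)}_{t,k}\big)^2\le\sigma^2C_k\bar c_{t,k}.
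\]
Hence $M\,\E_tm_t(\bar{\mathbf z}_t)\ge(1-\eta\sigma^2/2)\mu_t$. Likewise, $\mathrm{Var}_t\,\zeta^{(j)}_t\le g\,\E_t\zeta^{(j)}_t\le g$ gives $\E_t(1+\bar\zeta_t)^2\le4+g/M\le4\sigma^2$. By the choice of $\epsilon$,
\begin{equation}\label{eq:mean}
\E_tX_t\le\sum_jh^{(j)}_t+2M\sigma^2G^2\lambda_t-8\theta\gamma C\mu_t.
\end{equation}

\subsection{Bounding the second moments}

We have
\[
\|Y^{(j)}_t\|_t\le a^{(j)}_t+\xi^{(j)}_{t,i}h^{(j)}_t+\sum_kp_{t,k}z^{(j)}_{t,k}+UG\zeta^{(j)}_t.
\]
The four terms are nonnegative and are at most $C$, $\gamma C_i$, $\gamma C$ and $gUG$, respectively. In particular, $\theta\|Y^{(j)}_t\|_t\le3\theta b\le1$. Their conditional means are at most $\mu^{(j)}_t$, $C_i$, $\mu^{(j)}_t$ and $UG$. The second moment of a nonnegative variable is at most its maximum times its mean. Together with the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{eq:second}
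\sum_j\E_t\|Y^{(j)}_t\|_t^2\le4\left(C\mu_t+M\gamma C_i^2+\gamma C\mu_t+MgU^2G^2\right)\le8\gamma C\mu_t+4Mv.
\end{equation}

\subsection{Combining the bounds}

Insert \eqref{eq:mean} and \eqref{eq:second} into Lemma \ref{lem:mgf}. The terms in $\mu_t$ cancel, leaving
\[
\frac1\theta\ln\E_te^{\theta X_t}\le\beta_t:=\sum_jh^{(j)}_t+2M\sigma^2G^2\lambda_t+4\theta Mv.
\]
By the tower property, $\E\exp\big(\theta\sum_t(X_t-\beta_t)\big)\le1$. By Markov's inequality, $\sum_tX_t\le\sum_t\beta_t+L/\theta$ with probability at least $1-\delta$.

On this event, subtract $(1-\epsilon)H_i$ from both sides of \eqref{eq:path}. Since $H_i\le MTC_i$, we have $\epsilon H_i\le\frac12\eta\sigma^2MTC_i+8\theta MTv$. Therefore
\[
(1-\epsilon)\,\mathrm{Reg}_D(\mathcal{F}_i)\le
M\underbrace{\Big(D_i+\tfrac12\eta\sigma^2TC_i+2\sigma^2G^2\sum_t\lambda_t\Big)}_{\Xi_1}
+\underbrace{12\theta MTv+\frac L\theta}_{\Xi_2}.
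\]
It remains to substitute the parameters. From \eqref{eq:param},
\[
\frac{2\sigma\sqrt T}{\sqrt{\ln(KT)}}\le\frac1\eta\le\frac{2\sigma\sqrt T}{\sqrt{\ln(KT)}}+2g,\qquad
\frac{2U^2}{\lambda_T}\le4\sigma UG(\sqrt T+g),\qquad
\sum_t\lambda_t\le\frac{U\sqrt T}{\sigma G}.
\]
Consequently,
\[
\Xi_1\le\Big(6UG+\tfrac54C_i\sqrt{\ln(KT)}\Big)\sigma\sqrt T+4g\sigma UG+gC_i\ln(KT)+\frac C\eta\sqrt{\frac KT}
\le6B_{i,1}\sigma\sqrt T+\frac{\rho_{i,2}}{4M}.
\]
Next, $b=g(C+UG)+C$ and $\sqrt v\le\sqrt g\,B_{i,3}+\sqrt{CC_i}$. The choice of $\theta$ then gives
\[
\Xi_2\le32bL+2\sqrt{12MTvL}\le32(C+UG)\,gL+7B_{i,3}\sqrt{gMTL}+\frac{\rho_{i,1}}4.
\]
Dividing by $1-\epsilon\ge\frac14$ proves the theorem. \qed

\section{Proof of Proposition \ref{prop}}

Take $M=1$, $\ell(u,y)=1-uy$ and $y_t=1$ for all $t$. Let $\phi_1\equiv1$, and let $\phi_k\equiv0$ for $k\ge2$. Assumption \ref{ass} holds with $U_k=G_k=1$ and $C_k=2$. We have $H_1=0$, and every hypothesis in the other spaces has loss $1$ in every round.

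\textbf{Deleting $\rho_{i,1}$.} Let $K=J=2$, so that $g=0$. The remaining bound is $O(\sqrt{T\ln T})$ and does not depend on $\delta$. Letting $\delta\to0$, it would hold almost surely. But $p_{t,2}>0$ in every round, so with positive probability the learner always predicts with $\mathcal{F}_2$. Then $\mathrm{Reg}_D(\mathcal{F}_1)=T$, a contradiction for large $T$.

\textbf{Deleting $\rho_{i,2}$.} Let $J=2$ and let $K$ be large, so that $g=K-2$ and $\sigma=\sqrt{K-1}$. Take $T=\lfloor\sigma g/2\rfloor=\Theta(K^{3/2})$ and $\delta=1/K$. The remaining bound is $O(K^{5/4}\sqrt{\ln K})$, and the permitted failure probability tends to $0$.

The scalar weight satisfies $w_{t+1,1}=1\wedge(w_{t,1}+\lambda_{t,1}\xi^{(1)}_{t,1})$. It is nondecreasing, and $\E w_{T,1}\le T/(2\sigma g)\le\frac14$. By Markov's inequality, $w_{T,1}\le\frac12$ with probability at least $\frac12$. On that event every round costs at least $\frac12$, so $\mathrm{Reg}_D(\mathcal{F}_1)\ge T/2=\Theta(K^{3/2})$, a contradiction. \qed

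\end{document}
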